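# Disentangling Latent Dynamics Without a Curse of Dimension: Stable Identifiability of Latent SDEs via Entropic Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for latent stochastic differential equations (SDEs) describe models that reproduce the observed law exactly, while a learned model only fits approximately. We prove that approximate fit suffices, with constants that depend neither on the latent dimension $d$ nor on the observation map. Consider an additive-noise SDE with smooth nonlinear drift, whose state law satisfies a Poincaré inequality, sampled at lag $\Delta$. After whitening, every encoder lies within mean squared distance $C(\mathcal E+d\Delta^2)$ of a rigid motion of the latent state, where $\mathcal E$ is its excess prediction loss. The encoder and the observation map need not be smooth or invertible. Diffusion shifts then determine the coordinate axes stably, provided the regimes visit common states, and this gives a finite-sample guarantee for maximum likelihood. The proviso is necessary: if each regime is recorded in its own equilibrium, an exactly identifiable model can require $e^{\Omega(d)}$ observations. The method also gives a geometric rigidity inequality for injective maps whose constant, unlike that of Friesecke, James and Müller, is independent of the dimension.

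## 1 Introduction

Causal representation learning relies on identifiability theorems to explain why a fitted model should recover the variables that generated the data [1, 2, 3]. For continuous time, Wang, Wang, Li, Gong and Zhang [4] proved such a theorem for additive-noise SDEs seen through an unknown diffeomorphism. Two regimes with a shared drift, diagonal noise and distinct variance ratios determine the latent coordinates up to permutation, scaling and shift. They also proposed a likelihood-based estimator and tested it in dimensions up to ten.

**Motivation.** Their theorem assumes equality of path laws. Their estimator uses finitely many discrete transitions, an approximate likelihood and a restricted network class, so it never attains that equality. What practice needs to know is whether a nearly optimal loss forces a nearly correct representation, and how the answer depends on the dimension. Exact identifiability does not settle this. In other identifiable families, models can be arbitrarily close in relative entropy and still have dissimilar representations [5].

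**Challenges.** The exact proof shows that the encoder is a local isometry of the noise geometry. The standard quantitative substitute is the rigidity theorem of Friesecke, James and Müller [6], but its constant must grow with the dimension (Remark 3.3). Moreover, a loss measured at a positive lag does not control the derivative of the encoder. Finally, state laws from different regimes can be almost disjoint in high dimension. Our main observation is that the entropy term of the loss replaces the first two missing ingredients. On a Gaussian window, entropy can offset only about half of the prediction error caused by a nonlinear distortion, in every dimension.

**Contributions.** ① We prove a dimension-free geometric rigidity inequality, and its counterpart for Gaussian innovations at any lag (Theorems 3.1 and 3.2). ② We prove dimension-free stability for nonlinear, nonreversible latent SDEs and arbitrary measurable encoders, with optimal dependence on the excess loss and the lag (Theorem 3.4). ③ We show that diffusion shifts recover the axes stably when regimes overlap, and can need exponentially many samples otherwise (Theorems 3.6 and 3.7). ④ We deduce a finite-sample guarantee for maximum likelihood with invertible encoders (Theorem 4.1).

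## 2 Problem setup and target

We write $|\cdot|$ for the Euclidean or Frobenius norm. For a random vector or matrix, $\|Y\|^2=\mathbb E|Y|^2$ and $\operatorname{Var}Y=\|Y-\mathbb EY\|^2$. Differential entropy is $H$, with value $-\infty$ when there is no density, and mutual information is $\operatorname{MI}$. A law has Poincaré constant at most $C_P$ if $\operatorname{Var}\phi\le C_P\|\nabla\phi\|^2$ for all locally Lipschitz $\phi$.

We study one transition $(z_0,z_\Delta)$ of

$$dz_t=f(z_t)\,dt+\Sigma^{1/2}dW_t,\qquad x_t=g(z_t,u_t),\qquad z_t\in\mathbb R^d. \tag{1}$$

Here $g$ is any measurable map into any observation space. The nuisance variables $u_0,u_\Delta$ are independent of each other and of the latent path.

A *representation* consists of a measurable encoder $\tilde z=h(x_\Delta)$, a measurable predictor $\hat z=\pi(x_0)$, and a positive definite matrix $\tilde\Sigma$. Both $\tilde z$ and $\hat z$ take values in $\mathbb R^d$ and are square integrable. The loss and the *excess loss* are

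$$\mathcal L=\mathbb E\big[-\log\mathcal N(\tilde z;\hat z,\Delta\tilde\Sigma)\big]-H(\tilde z),\qquad \mathcal E=\mathcal L+\operatorname{MI}(z_0;z_\Delta). \tag{2}$$

Thus $\mathcal L$ is prediction error minus embedding entropy. Its negative is the variational information bound of [7], and $\mathcal E\ge0$.

Suppose that $x_t=g(z_t)$ and that $g,h$ are diffeomorphisms. By change of variables, $\mathcal E$ is then the mean relative entropy of the true transition law with respect to the fitted one. With $\pi=h+\Delta\,\tilde f\circ h$, the loss $\mathcal L$ is the Stage 1 objective of [4] up to a constant.

One regime can determine the whitened state only up to a rigid motion. Our first target is therefore

$$\operatorname{err}=\min_{R\in O(d),\ b\in\mathbb R^d}\ \big\|\tilde\Sigma^{-1/2}\tilde z-R\,\Sigma^{-1/2}z_\Delta-b\big\|^2 . \tag{3}$$

Section 3.3 removes the rotation. All proofs are in Appendix A.

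## 3 Identifiability theory

### 3.1 Linear OU systems and Gaussian innovations

The mechanism is simplest when the transition is exactly Gaussian:

$$z_\Delta=m(z_0)+\sqrt\Delta\,\Sigma^{1/2}G,\qquad G\sim\mathcal N(0,I)\text{ independent of }z_0. \tag{4}$$

Ornstein–Uhlenbeck (OU) systems have this form at every lag, with a lag-dependent $\Sigma$. So do discrete-time systems with a nonlinear mean $m$ and additive Gaussian noise.

**Assumptions.** Call a law *$(\beta,C_P)$-regular* if it has Poincaré constant at most $C_P$ and a density $e^{-V}$ with $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le\beta$. Log-concavity is not required. For a Gaussian, $\beta C_P$ can be taken to be the condition number of the covariance.

**Theorem 3.1 (Stability for Gaussian innovations).** *Assume (4), and let the law of $\Sigma^{-1/2}m(z_0)$ be $(\beta,C_P)$-regular. For all $d$, all $\Delta>0$ and every representation,*

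$$\operatorname{err}\le 640\,\beta C_P\,(1+20\beta\Delta)\,(C_P+\Delta)\;\mathcal E .$$

The infinitesimal version is a purely geometric statement. For a $d\times d$ matrix $F$, set

$$\mathcal W(F)=\tfrac12(|F|^2-d)-\log|\det F| .$$

This is the relative entropy of $\mathcal N(0,FF^\top)$ with respect to $\mathcal N(0,I)$. It is also a compressible neo-Hookean energy, and near $O(d)$ it is asymptotic to $\operatorname{dist}^2(F,O(d))$.

**Theorem 3.2 (Dimension-free geometric rigidity).** *Let $\mu$ be $(\beta,C_P)$-regular. Every injective $C^1$ map $\varphi:\mathbb R^d\to\mathbb R^d$ satisfies*

$$\min_{R\in O(d)}\int|D\varphi-R|^2\,d\mu\ \le\ 640\,\beta C_P\int\mathcal W(D\varphi)\,d\mu .$$

**Proof sketch.**1. Conditioning on a noisy copy of the state makes the Hessian of its potential almost a multiple of the identity.
2. After a rigid motion, write $\varphi(z)=z+w(z)$. The quadratic part of $\mathcal W$ contributes $\mathbb E\operatorname{div}w+\frac12\|Dw\|^2$.
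3. Injectivity bounds the mean log-determinant by the same linear term plus a multiple of $\|w\|^2$. For the non-affine part of $w$, a second-order Poincaré inequality bounds that multiple by about $\frac14\|Dw\|^2$.
4. The Poincaré inequality for $\mu$ makes the local rotations agree.

**Remark 3.3 (Sharpness).** The estimate of [6] bounds $\min_{R\in SO(d)}\int_\Omega|D\varphi-R|^2$ by $C(\Omega)\int_\Omega\operatorname{dist}^2(D\varphi,SO(d))$. On a centred cube or ball, the fold $\varphi(z)=(|z_1|,\dots,|z_d|)$ gives these integrands the averages $2d$ and $2$. Hence $C(\Omega)\ge d$. The fold also has $\mathcal W=0$, which explains the injectivity hypothesis.

The factor $\beta C_P$ is optimal. Take $\mu=\mathcal N(0,\operatorname{diag}(1,a^2))$ with $a\le1$, and $\varphi=z+\epsilon w$, where $w$ is a wide cutoff of $(z_1z_2,-z_1^2/2)$. As $\epsilon\to0$ and the cutoff widens, the ratio of the two integrals becomes at least $2/a^2=2\beta C_P$.

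### 3.2 General latent SDEs

A nonlinear SDE has non-Gaussian transitions, and we have no Hessian bound for its log-density. We replace these hypotheses by conditions on the coefficients.

Suppose that $z_0$ is reached by a *history* $dz_t=f_t(z_t)\,dt+\Sigma_t^{1/2}dW_t$ on $[-1,0]$, with deterministic measurable coefficients and $\sup_t|f_t(0)|<\infty$. The history is unobserved and may simply be (1) itself. Put $(f_t,\Sigma_t)=(f,\Sigma)$ for $t\ge0$.

> **Assumptions, with one constant $\kappa\ge1$**
>
> **(A1)** (Smooth drift) $\|Df_t\|_{\rm op}\le\kappa$ and $|Df_t(y)-Df_t(y')|\le\kappa|y-y'|$.
>
> **(A2)** (Nondegenerate noise) $\kappa^{-1}I\preceq\Sigma_t\preceq\kappa I$.
>
> **(A3)** (No bottleneck) For $t\in[-1,0]$, the law of $z_t$ has Poincaré constant at most $\kappa$.

The drifts $Az$ and $-\alpha z+A\tanh z$ simulated in [4] satisfy (A1) with a constant depending only on $\alpha$ and $\|A\|_{\rm op}$. Assumption (A3) holds after a bounded time from a deterministic or Gaussian start, and in the equilibrium of a uniformly contracting drift. A Gaussian $z_0$ corresponds to a driftless history. We assume no reversibility, stationarity or sparsity.

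**Theorem 3.4 (Dimension-free stability of latent SDEs).** *Assume (A1)–(A3). There are $C,\Delta_0>0$ depending only on $\kappa$ such that, for every $d$, every $\Delta\le\Delta_0$, every observation map and every representation,*

$$\operatorname{err}\le C\,(\mathcal E+d\Delta^2).$$

If the state can be decoded from the observation, then $\inf\mathcal E\le Cd\Delta^2$ by Lemma A.4(b). In that case the error per coordinate is at most a constant times the suboptimality per coordinate, plus $C\Delta^2$.

**Remark 3.5 (Both terms are needed).** Take $x_t=z_t$, $\Sigma=\tilde\Sigma=I$ and $z_0\sim\mathcal N(0,I)$. If $f=0$ and $h=\pi=(1+a)\,\mathrm{id}$ with $a>0$, then $\mathcal E\le da^2\le\operatorname{err}$. If $f(z)=-z/2$, the encoder $h=(\Delta/(1-e^{-\Delta}))^{1/2}\,\mathrm{id}$ with its best predictor has $\mathcal E=0$ and $\operatorname{err}\asymp d\Delta^2$.

**Proof sketch.** We condition on the state a short time in the past and lift the distortion of $z_\Delta$ to a distortion of three successive states. The lift is triangular in backward time, so it preserves the conditional entropy of the earlier states. The rough part of the distortion is absorbed over a fixed number of lags, where a Gaussian approximation costs $O(d\Delta^2)$. The predictable part is differentiable, and Gaussian integration by parts handles it over the rest of the window.

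### 3.3 Diffusion shifts

Consider regimes $e=1,\dots,K$, and let $\mu_e$ be the law of $z_0$ in regime $e$.

> **Additional assumptions for several regimes**
>
> **(A4)** (Diffusion shifts) The regimes share the drift $f$ and the observation channel. Each satisfies (A1)–(A3), with $\Sigma_e=\operatorname{diag}(\sigma_{e,1}^2,\dots,\sigma_{e,d}^2)$.
>
> **(A5)** (Fitted model) All regimes use the same encoder and predictor. The fitted covariances are diagonal, with $\kappa^{-1}I\preceq\tilde\Sigma_e\preceq\kappa I$.

Put $r_{e,j}=\sigma_{e,j}^2/\sigma_{1,j}^2$ and define the *separation* $\gamma$ by

$$\gamma^2=\min_{j\ne k}\frac1K\sum_e(r_{e,j}-r_{e,k})^2 .$$

Let $\Psi$ be the time-$\Delta$ flow of $\dot z=f(z)$. The *overlap* $\omega\in[0,1]$ is the largest number such that

$$\int(\ell\circ\Psi)^2\,d(\mu_1\wedge\mu_e)\ge\omega\int(\ell\circ\Psi)^2\,d\mu_e$$

for every $e$ and every affine function $\ell$. It equals one when all regimes start from the same state law, for instance when the noise is switched at time zero.

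The target is now

$$\operatorname{err}_{\rm mon}=\min_{L,c}\ \max_e\ \mathbb E_e|\tilde z-Lz_\Delta-c|^2,$$

where $c\in\mathbb R^d$ and $L=\tilde\Sigma_1^{1/2}P\,\Sigma_1^{-1/2}$ for a signed permutation matrix $P$. We also use the mean correlation coefficient (MCC), the average absolute correlation of learned and true coordinates under the best matching.

**Theorem 3.6 (Stable disentanglement).** *Assume (A4) and (A5). There are $C,\Delta_0>0$ depending only on $\kappa$ such that, for $\Delta\le\Delta_0$,*

$$\operatorname{err}_{\rm mon}\le\frac{C}{\omega^2\gamma^2}\Big(\max_e\mathcal E_e+d\Delta^2\Big).$$

*In every regime, $1-\operatorname{MCC}\le C\operatorname{err}_{\rm mon}/d$.*

For $K=2$, the condition $\gamma>0$ is the distinct-ratio assumption of [4]. Bounded ratios then force $\gamma=O(1/d)$, and equally spaced ratios attain this order. With $K=O(\log d)$ regimes and ratios in $\{1,2\}$ taken from a binary code of constant relative distance, $\gamma$ is bounded below.

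**Proof sketch.** Theorem 3.4 gives one affine map per regime. The shared predictor makes these maps nearly equal on the overlap. A perturbation of the simultaneous diagonalization argument of [4] then gives a signed permutation.

Overlap does not appear in the exact theory, because nondegenerate diffusions have full support. The next result shows that it is statistically essential.

**Theorem 3.7 (Separate equilibria can need exponentially many samples).** *Let $d\ge2$, $f(z)=-z/2$, $\Sigma_1=I$ and $\Sigma_2=\operatorname{diag}(49+j/d)_{j\le d}$, with each regime stationary. There is a family $(g_R)_{R\in SO(d)}$ of smooth diffeomorphisms, with a universal bi-Lipschitz constant, that has the following property. For any estimator of the encoder from $n$ observations $x_t=g_R(z_t)$, taken at prescribed times on independent trajectories of either regime, some $R$ gives*

$$\mathbb E\,[\operatorname{MCC}\text{ in regime }1]\le\sqrt{2\log(2d)/d}+(n+3)\,e^{-d/5}.$$

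All these models satisfy the identifiability hypotheses of [4].

## 4 Estimation

Let $x_t=g(z_t)$ with $g$ a $C^1$ diffeomorphism. We observe $n$ independent transitions in each regime. Let $\Theta$ be a finite set of models $\theta=(h,\tilde f,(\tilde\Sigma_e)_e)$ with $h$ a $C^1$ diffeomorphism. For networks stored in finite precision, $\log|\Theta|$ is at most the number of bits. Let $\hat\theta$ maximize the product, over all transitions, of the Euler likelihoods

$$\mathcal N\big(h(x_\Delta);\,h(x_0)+\Delta\tilde f(h(x_0)),\,\Delta\tilde\Sigma_e\big)\,|\det Dh(x_\Delta)| . \tag{5}$$

**Theorem 4.1 (Finite-sample disentanglement).** *Assume (A4), with $|f(0)|\le\kappa\sqrt d$ and $\mathbb E_e|z_0|^2\le\kappa d$. Suppose that every model in $\Theta$ satisfies (A5), that $\varphi=h\circ g$ is $\kappa$-bi-Lipschitz, and that $|\tilde f(\varphi(z))|\le\kappa(\sqrt d+|z|)$. For $\Delta\le\Delta_0(\kappa)$,*

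$$\frac{\mathbb E\operatorname{err}_{\rm mon}(\hat\theta)}{d}\le\frac{C(\kappa)}{\omega^2\gamma^2}\left(\frac1d\min_{\theta\in\Theta}\sum_e\mathcal E_e(\theta)+\frac{K+\log^2(2n)\log|\Theta|}{n}+\Delta^2\right).$$

*If $\Theta$ contains the true model, the first term in parentheses is at most $C(\kappa)K\Delta^2$.*

**Why invertibility is imposed here.** The implementation in [4] uses (5) without enforcing invertibility, and then no such guarantee is possible. For $g=\mathrm{id}$, the sawtooth $h_i(x)=\operatorname{dist}(x_i,a\mathbb Z)$ has $|\det Dh|=1$ almost everywhere. With $\tilde f=0$, its residuals vanish as $a\to0$, so it scores better than the truth. The entropy in (2) accounts for this folding, which is why Theorem 3.4 needs no invertibility.

## 5 Related work

Local noise covariances were used for nonlinear unmixing by Singer and Coifman [8]. Hasan et al. [9] identify latent SDEs up to isometry, and Wang et al. [4] fix the axes through diffusion shifts. These identifiability statements are exact.

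The closest quantitative result is due to Klindt, LeCun and Balestriero [10]. They prove exact and approximate linear identifiability for Gaussian latents with OU transitions, using the gap between linear and higher Hermite polynomials. They also show that their criterion singles out the Gaussian law. Nicollier et al. [11] extend that theory to latent manifolds with matched target laws. We use the same spectral gap on local windows. Using entropy in place of a prescribed embedding law is what allows unknown non-Gaussian state laws and nonlinear drifts.

Buchholz and Schölkopf [12] derive robustness for nearly isometric mixing from the rigidity theory of [6], whose constants depend on the dimension. Nelson et al. [13] study near-identifiability with nonlinear decoders, and Lyu and Fu [14] give finite-sample bounds for contrastive nonlinear ICA. Lewicka and Müller [15] found the optimal rigidity constant on $\mathbb R^2$. The linearization of Theorem 3.2 is a weighted Korn inequality of the kind studied in [16]. We know of no earlier nonlinear rigidity estimate of this type with a dimension-free constant.

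Several tools are borrowed. The second-order Poincaré argument comes from [17], and Gaussian localization from [18, 19]. The lift in the proof of Theorem 3.4 is inspired by shift couplings [20]. The lower bound combines radius-dependent rotations, familiar from [21], with the loss of overlap in high dimension discussed in [22]. The statistical step follows [23, 24].

## 6 Discussion and limitations

For additive-noise latent dynamics, a nearly optimal predictive loss forces a nearly rigid encoder, with no penalty for dimension. Recovering the axes also needs separated variance ratios and shared states. For experimental design, this favours switching the noise within a recording over recording separate equilibria.

The results assume a known latent dimension and a smoother drift than the exact theorem of [4]. They are informative only when the observation retains almost all of the predictive information in the state. Theorem 4.1 concerns independent transitions and a global optimizer. We do not analyze optimization, state-dependent noise, or the later regression that estimates the drift graph. The constants are not optimized, and we report no experiments.

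## Appendix A Deferred technical material

### A.1 Auxiliary lemmas

In A.1–A.4 we assume $\mathcal E<\infty$, replace $z$ by $\Sigma^{-1/2}z$, and put $X=\tilde\Sigma^{-1/2}\tilde z$. This preserves (A1)–(A3) after enlarging $\kappa$. Let $G=(W_\Delta-W_0)/\sqrt\Delta$, or the Gaussian vector in (4). Define

$$N=\Delta^{-1/2}(X-\mathbb E[X\mid z_0]),\qquad F=\mathbb E[NG^\top\mid z_0],\qquad \bar F=\mathbb EF,$$

$$\mathcal V=\|N-\bar FG\|^2=\|N-FG\|^2+\operatorname{Var}F,$$

$$\mathcal S=\min_{R\in O(d)}|\bar F-R|^2,\qquad \mathcal Q=\min_{R\in O(d)}\|N-RG\|^2=\mathcal V+\mathcal S .$$

The identities follow from orthogonality. Since $\hat z$ and $X$ are independent given $z_0$,

$$\mathcal E=\mathcal E_0+\tfrac1{2\Delta}\big\|\tilde\Sigma^{-1/2}\hat z-\mathbb E[X\mid z_0]\big\|^2, \tag{6}$$

where

$$\mathcal E_0=H(z_\Delta)-H(X)-H(z_\Delta\mid z_0)+\tfrac d2\log(2\pi\Delta)+\tfrac12\|N\|^2 . \tag{7}$$

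Rigid motions of $X$ leave $\mathcal E_0,\mathcal V,\mathcal S,\mathcal Q$ unchanged. We say that $X$ is *normalized* if the minimum defining $\mathcal S$ is attained at $R=I$ and $\mathbb EX=\mathbb Ez_\Delta$. We then write

$$w=X-z_\Delta,\qquad \psi=\psi(z_0)=\mathbb E[w\mid z_0],\qquad w^\perp=w-\psi .$$

We repeatedly use Bessel's inequality in the form

$$\mathbb E[UU^\top]\preceq c^2I\quad\Longrightarrow\quad|\mathbb E[YU^\top]|\le c\,\|Y\|. \tag{8}$$

**Lemma A.1 (The mean derivative is nearly orthogonal).** *We have $\mathcal E_0\ge0$ and $\mathcal S\le4\mathcal E_0+2\mathcal V$. Hence $\mathcal Q\le4\mathcal E_0+3\mathcal V$.*

*Proof.* Let $c_i^2$ be the ordered eigenvalues of $\mathbb E[NN^\top]$. Data processing gives $\operatorname{MI}(z_0;z_\Delta)\ge H(X)-H(X\mid z_0)$. The Gaussian maximum entropy bound gives $H(X\mid z_0)\le\frac12\sum_i\log(2\pi e\Delta c_i^2)$. Therefore

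$$\mathcal E_0\ge\sum_i\big(\tfrac12(c_i^2-1)-\log c_i\big)\ge\tfrac12\sum_i(c_i-1)^2 .$$

The matrix $\mathbb E[NN^\top]-\bar F\bar F^\top$ is positive semidefinite with trace $\mathcal V$. So the ordered singular values $s_i$ of $\bar F$ satisfy $s_i\le c_i$, and $\sum(c_i-s_i)^2\le\sum(c_i^2-s_i^2)=\mathcal V$. Since $\mathcal S=\sum(s_i-1)^2$, the claim follows. ∎

**Lemma A.2 (Localization).** *Let $(Y,z_0)$ be independent of the pair formed by $u_\Delta$ and the noise driving the transition. Let $\mathcal E_0^Y$ and $\mathcal V^Y$ be computed under the conditional law given $Y$. Then $\mathbb E\,\mathcal E_0^Y\le\mathcal E_0$. Suppose also that, for some $M\ge1$,*

$$\operatorname{Var}\phi(z_0)\le M\,\mathbb E\operatorname{Var}(\phi(z_0)\mid Y)\quad\text{for all square integrable }\phi. \tag{9}$$

*Then $\mathcal V\le M\,\mathbb E\mathcal V^Y$.*

*Proof.* Conditioning on $Y$ does not change the transition kernel, $N$ or $F$. By (7) and data processing,

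$$\mathcal E_0-\mathbb E\,\mathcal E_0^Y=\operatorname{MI}(z_\Delta;Y)-\operatorname{MI}(X;Y)\ge0 .$$

Also $\mathbb E\mathcal V^Y=\|N-FG\|^2+\mathbb E\operatorname{Var}(F\mid Y)$. Apply (9) to the entries of $F$. ∎

**Lemma A.3 (Second-order Poincaré inequality, after [17]).** *If a law has density $e^{-V}$ with $\nabla^2V\succeq\alpha I$ and $\alpha>0$, then*

$$\operatorname{Var}\phi\le\tfrac1{2\alpha}\operatorname{Var}(D\phi)+\tfrac1\alpha|\mathbb ED\phi|^2 .$$

*Proof.* It suffices to treat scalar $\phi$. For $v\in C_c^\infty$, let $\mathcal Av=\operatorname{div}\nabla v-\nabla V\cdot\nabla v$. Bochner's identity and the Poincaré inequality with constant $1/\alpha$ [25] give

$$\|\mathcal Av\|^2\ge\|\nabla^2v\|^2+\alpha\|\nabla v\|^2\ge2\alpha\operatorname{Var}(\nabla v)+\alpha|\mathbb E\nabla v|^2 .$$

Split both gradients in $\mathbb E[\phi\,\mathcal Av]=-\mathbb E[\nabla\phi\cdot\nabla v]$ into their means and centred parts. Cauchy–Schwarz gives

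$$(\mathbb E[\phi\,\mathcal Av])^2\le\big(\tfrac1{2\alpha}\operatorname{Var}(\nabla\phi)+\tfrac1\alpha|\mathbb E\nabla\phi|^2\big)\|\mathcal Av\|^2 .$$

The functions $\mathcal Av$ are dense among centred $L^2$ functions [17]. ∎

**Lemma A.4 (Short-time estimates).** *Let $dz=b_t(z)dt+dW$ on $[t_0,t_1]$, with $z_{t_0}=y_0$ deterministic and $r=t_1-t_0$. Suppose that $b$ satisfies (A1) with constant $\lambda$, and that $\lambda r\le1/4$. Let $J_{s,t}$ be the Jacobian of the flow from $s$ to $t$, and let $\bar z$ be the noise-free solution. Put $m(y_0)=\mathbb Ez_{t_1}$, $\xi=z_{t_1}-m(y_0)$ and $G=(W_{t_1}-W_{t_0})/\sqrt r$. The following hold with universal implicit constants, for $C^1$ functions $\phi$ with bounded derivative.*

(a) *$\|J_{s,t}-I\|_{\rm op}\le2\lambda r$, and $m-\mathrm{id}$ is $2\lambda r$-Lipschitz.*

(b) *$\|\xi-\sqrt r\,G\|^2+|m(y_0)-\bar z_{t_1}|^2\lesssim d\lambda^2r^3$. The relative entropy of $\xi$ with respect to $\mathcal N(0,rI)$ is $\lesssim d\lambda^2r^2$.*

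(c) *$D_{y_0}\mathbb E\phi(z_{t_1})=r^{-1/2}\,\mathbb E[\phi(z_{t_1})G'^\top]$, where $\mathbb EG'=0$ and $\operatorname{Cov}(G'-G)\preceq(2\lambda r)^2I$.*

(d) *With $\Gamma_s=D\phi(z_{t_1})J_{s,t_1}$,*

$$\int_{t_0}^{t_1}|\mathbb E\Gamma_s|^2ds\le\operatorname{Var}\phi(z_{t_1})\le\frac12\int_{t_0}^{t_1}\big(\|\Gamma_s\|^2+|\mathbb E\Gamma_s|^2\big)ds .$$

(e) *Given the Brownian bridge of $W$ on $[t_0,t_1]$, which is independent of $G$, we have $z_{t_1}=\Phi(\sqrt r\,G)$. Here $\Phi$ is a $C^1$ diffeomorphism with $\|D\Phi-I\|_{\rm op}\le2\lambda r$ and $|D\Phi(y)-D\Phi(y')|\lesssim\lambda r|y-y'|$.*

*For noise $\Sigma_t^{1/2}dW$ satisfying (A2), part (a) is unchanged, the formula in (c) holds with a centred $G'$ of covariance at most $4\kappa I$, and (d) holds with $\Gamma_s\Sigma_s^{1/2}$.*

*Proof.* (a) Use Grönwall's inequality and $Dm=\mathbb EJ_{t_0,t_1}$.

(b) Itô's formula and Grönwall's inequality give $\|z_t-\bar z_t\|^2\lesssim dr$. We have $z_{t_1}=\bar z_{t_1}+\sqrt r\,G+\rho$, where $\rho=\int(b_t(z_t)-b_t(\bar z_t))dt$. Thus $\|\rho\|^2\lesssim d\lambda^2r^3$, which is the first claim. By Girsanov's theorem, the relative entropy of $z_{t_1}$ with respect to $\mathcal N(\bar z_{t_1},rI)$ is at most $\frac12\int\|b_t(z_t)-b_t(\bar z_t)\|^2dt$. Centring the Gaussian at the true mean can only decrease it.

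(c) This is the Bismut–Elworthy–Li formula [26], with $G'=r^{-1/2}\int J_{t_0,t}^\top\Sigma_t^{-1/2}dW_t$. The covariance bounds follow from (a) and Itô's isometry.

(d) The Malliavin derivative of $\phi(z_{t_1})$ is $\Gamma_s\Sigma_s^{1/2}$ [27]. Let $a_k$ be the squared norm of its $k$th Wiener chaos component. The two inequalities read $a_1\le\sum_{k\ge1}a_k\le\frac12(\sum_kka_k+a_1)$.

(e) Write $W_t-W_{t_0}$ as the bridge plus $(t-t_0)y/r$. The matrix $A_t=\partial z_t/\partial y$ solves $\dot A_t=Db_t(z_t)A_t+I/r$ with $A_{t_0}=0$. So $D\Phi=r^{-1}\int J_{s,t_1}ds$ is within $2\lambda r\le\frac12$ of $I$, and $\Phi$ is a diffeomorphism. For two values $y,y'$, the paths differ by at most $2|y-y'|$. Subtract the two equations for $A_t$ and apply Grönwall's inequality in Frobenius norm. ∎

**Derivatives of conditional means.** For square integrable $w$, we define $D\psi=\Delta^{-1/2}\mathbb E[w^\perp G'^\top\mid z_0]$, with $G'=G$ in model (4). Approximate $\mathbb E[w\mid z_\Delta]$ in $L^2$ by smooth compactly supported functions. By (c) and (8), this gives $C^1$ functions $\psi_n$, bounded together with their derivatives, such that $(\psi_n,D\psi_n)\to(\psi,D\psi)$ in $L^2$. The Poincaré inequalities above therefore apply to $\psi$.

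### A.2 Proof of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Replacing $z_0$ by $m(z_0)$ leaves $\mathcal E_0$ unchanged. So assume $z_\Delta=z_0+\sqrt\Delta\,G$, where $z_0$ has density $e^{-V}$.

**Step 1: Almost isotropic potentials.** Suppose that $\alpha I\preceq\nabla^2V\preceq\alpha'I$ with $\alpha'=1.1\alpha$. Normalize $X$. Then $w^\perp=\sqrt\Delta(N-G)$ and $D\psi=F-I$.

Let $e^{-U}$ be the density of $z_\Delta$. Write $e^{-V}=k\cdot\mathcal N(\cdot\,;0,I/\alpha')$ with $k$ log-convex. Completing the square gives

$$e^{-U(y)}=\mathcal N\big(y;0,(1/\alpha'+\Delta)I\big)\,\mathbb E\,k(cy+c'G)$$

for two constants $c,c'$. Averages of log-convex functions are log-convex, so $\nabla^2U\preceq\frac{\alpha'}{1+\alpha'\Delta}I$. Also $\nabla U(z_\Delta)=\Delta^{-1/2}\mathbb E[G\mid z_\Delta]$.

Gibbs' inequality gives $H(X)\le\mathbb EU(X)$. Expanding $U$ at $z_\Delta$, we obtain

$$H(X)-H(z_\Delta)\le\mathbb E[G\cdot(N-G)]+\frac{\alpha'}{2(1+\alpha'\Delta)}\big(\Delta\mathcal Q+\|\psi\|^2\big).$$

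By (7), $\mathcal E_0=\mathbb E[G\cdot(N-G)]+\frac12\mathcal Q-H(X)+H(z_\Delta)$. Hence

$$(1+\alpha'\Delta)\,\mathcal E_0\ge\tfrac12\mathcal Q-\tfrac{\alpha'}2\|\psi\|^2 . \tag{10}$$

Lemma A.3 gives $\|\psi\|^2\le\mathcal V/(2\alpha)+\mathcal S/\alpha$. The right side of (10) is therefore at least $\frac9{40}\mathcal V-\frac1{20}\mathcal S$. By Lemma A.1 this is at least $\frac18\mathcal V-\frac15\mathcal E_0$. Thus

$$\mathcal V\le8\,(1.2+\alpha'\Delta)\,\mathcal E_0. \tag{11}$$

**Step 2: Localize and glue.** In the general case, let $Y=z_0+\sqrt\tau\,G''$, with $\tau=1/(21\beta)$ and $G''$ an independent standard Gaussian. Given $Y$, Step 1 applies with $\alpha=20\beta$ and $\alpha'=22\beta$.

For any square integrable $k(Y)$, the Poincaré inequality, Gaussian integration by parts and (8) give

$$\operatorname{Var}\mathbb E[k(Y)\mid z_0]\le(C_P/\tau)\,\mathbb E\operatorname{Var}(k(Y)\mid z_0).$$

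So conditional expectation, from centred functions of $Y$ to centred functions of $z_0$, has squared norm at most $C_P/(C_P+\tau)$. Its adjoint has the same norm. This proves (9) with $M=1+21\beta C_P$.

Integration by parts gives $1=\operatorname{Cov}(z_{0,1},\partial_1V)^2\le C_P\,\mathbb E\,\partial_1^2V\le\beta C_P$. Hence $M\le22\beta C_P$. By (11) and Lemmas A.1 and A.2,

$$\mathcal Q\le\big(4+528\,\beta C_P(1.2+22\beta\Delta)\big)\mathcal E_0\le640\,\beta C_P(1+20\beta\Delta)\,\mathcal E_0. \tag{12}$$

**Step 3: Integrate.** Normalize $X$ under the unconditioned law. Then

$$\operatorname{err}\le\|w^\perp\|^2+\|\psi\|^2\le\Delta\mathcal Q+C_P\|F-I\|^2\le(\Delta+C_P)\mathcal Q .$$

Combine this with (12) and $\mathcal E_0\le\mathcal E$. ∎

*Proof of Theorem 3.2.* Let $z\sim\mu$. Redefine $F=D\varphi(z)$, $\mathcal V=\operatorname{Var}F$ and $\mathcal E_0=\mathbb E\mathcal W(F)$, which we may assume finite. Keep $\mathcal S=\operatorname{dist}^2(\mathbb EF,O(d))$ and $\mathcal Q=\mathcal V+\mathcal S$. Then $\mathcal Q$ is the left side of the theorem.

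Since $\mathcal W(F)\ge\frac12\operatorname{dist}^2(F,O(d))$, we have $F\in L^2$, and the triangle inequality gives the conclusion of Lemma A.1. The conclusion of Lemma A.2 is immediate, with $\mathbb E\,\mathcal E_0^Y=\mathcal E_0$.

It remains to prove (10) with $\Delta=0$ for the potentials of Step 1. After a rigid motion, $\varphi=z+w$ with $\mathbb Ew=0$ and $\mathcal Q=\|Dw\|^2$. Injectivity gives $\int e^{-V(\varphi)}|\det D\varphi|\,dz\le1$. By Jensen's inequality, Taylor's formula and integration by parts,

$$\mathbb E\log|\det F|\le\mathbb E[V(z+w)-V(z)]\le\mathbb E\operatorname{div}w+\tfrac{\alpha'}2\|w\|^2 .$$

Subtract this from $\frac12(\|F\|^2-d)=\mathbb E\operatorname{div}w+\frac12\mathcal Q$. The result is (10) with $\Delta=0$ and $\psi=w$. Steps 1 and 2 now give (12) with $\Delta=0$. ∎

### A.3 Rigidity on a short time window

**Proposition A.5.** *There are universal constants $\eta\in(0,1/10)$ and $C$ with the following property. Let $\lambda\ge1$, $T\le\eta/\lambda$ and $\Delta\le\eta^2T$. Suppose that $dz=b_t(z)dt+dW$ on $[-T,\Delta]$, that $z_{-T}$ is deterministic, and that $b$ satisfies (A1) with constant $\lambda$. Then*

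$$\mathcal V\le5\mathcal E_0+Cd\lambda^2\Delta^2 .$$

*Proof.* Normalize $X$, and put

$$\delta=\Delta/\eta\le\eta T,\qquad \varepsilon=\sqrt d\,\lambda\Delta,\qquad \mathcal D=\|w^\perp\|^2/\Delta .$$

Let $(m_1,\xi_1)$ and $(m_2,\xi_2)$ be the conditional mean maps and innovations on $[-\delta,0]$ and $[0,\Delta]$. Implicit constants do not depend on $\eta$, which is fixed at the end. Call a term *negligible* if it is $O(\eta\mathcal Q+\eta^{-3}\varepsilon^2)$.

**Step 0: Preliminary bounds.** Since $w^\perp=\sqrt\Delta N-\xi_2$, Lemma A.4(b) gives $|\sqrt{\mathcal D}-\sqrt{\mathcal Q}|\lesssim\varepsilon$. So $\mathcal D-\mathcal Q$, $\eta\mathcal D$ and $\eta^{-1}\varepsilon\sqrt{\mathcal D}$ are negligible.

By Lemma A.4(c) and (8),

$$\big\|D\psi-\Delta^{-1/2}\mathbb E[w^\perp G^\top\mid z_0]\big\|\le2\lambda\Delta\sqrt{\mathcal D}.$$

Combine this with (8), Lemma A.4(b) and $|\operatorname{tr}A|\le\sqrt d\,|A|$. We get

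$$\|D\psi\|\le(1+\eta)\sqrt{\mathcal D},\qquad|\mathbb ED\psi|\le\sqrt{\mathcal S}+\eta\sqrt{\mathcal D}+O(\varepsilon),$$

$$\mathbb E\operatorname{tr}D\psi=\Delta^{-1}\mathbb E[\xi_2\cdot w^\perp]+O(\varepsilon\sqrt{\mathcal D}). \tag{13}$$

Apply Lemma A.4(d) on $[-T,0]$, using $\mathbb E\psi=0$, and conditionally on $[-\delta,0]$. This yields

$$\|\psi\|^2/T\le\tfrac12(\mathcal Q+\mathcal S)+\text{negligible}, \tag{14}$$

$$\|\psi\|^2\le\|w\|^2\lesssim T\mathcal D,\qquad\|\psi-\mathbb E[\psi\mid z_{-\delta}]\|^2\lesssim\delta\mathcal D. \tag{15}$$

Finally, $H(z_\Delta\mid z_0)\le\frac d2\log(2\pi\Delta)+\|\xi_2\|^2/(2\Delta)$. So (7) gives

$$\mathcal E_0\ge\Delta^{-1}\mathbb E[\xi_2\cdot w^\perp]+\tfrac12\mathcal D-\big(H(X)-H(z_\Delta)\big). \tag{16}$$

**Step 1: Lift the distortion backward in time.** Define

$$X_-=z_{-\delta}+\psi(z_0),\qquad X_0=z_0+w .$$

Given $(X,z_\Delta)$, the vector $w$ is fixed. The map $(z_{-\delta},z_0)\mapsto(X_-,X_0)$ is then a shear followed by a translation, so it preserves Lebesgue measure. Also, $X$ is independent of the past given $z_\Delta$. Hence

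$$H(X_-,X_0\mid X)\ge H(X_-,X_0\mid X,z_\Delta)=H(z_{-\delta},z_0\mid z_\Delta).$$

All variables have finite second moments, and $H(X)$ and the entropies of the latent states are finite. So every entropy below is finite. The chain rule and the Markov property of $z$ give

$$H(X)-H(z_\Delta)\le H(X_-,X_0,X)-H(z_{-\delta},z_0,z_\Delta)\le\mathcal H_0+\mathcal H_1+\mathcal H_2, \tag{17}$$

where

$$\mathcal H_0=H(X_-)-H(z_{-\delta}),\qquad \mathcal H_1=H(X_0\mid X_-)-H(z_0\mid z_{-\delta}),\qquad \mathcal H_2=H(X\mid X_0)-H(z_\Delta\mid z_0).$$

**Step 2: The two short intervals.** Put $\rho_2(a)=m_2(z_0+a)-m_2(z_0)-a$. This map is $2\lambda\Delta$-Lipschitz and vanishes at zero, and $X-m_2(X_0)=\xi_2-\rho_2(w)$.

Bound $H(X\mid X_0)$ by the cross entropy with $\mathcal N(m_2(X_0),\Delta I)$. By Lemma A.4(b),

$$\mathcal H_2\le O(\varepsilon^2)+\frac{\|\xi_2-\rho_2(w)\|^2-\|\xi_2\|^2}{2\Delta}.$$

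The variable $\rho_2(\psi)$ is a function of $z_0$, so it is orthogonal to $\xi_2$. Since $\|\xi_2\|\lesssim\sqrt{d\Delta}$, (15) gives

$$\mathcal H_2\le O(\varepsilon^2)+2\lambda\|\xi_2\|\|w^\perp\|+2\lambda^2\Delta\|w\|^2\lesssim\varepsilon^2+\varepsilon\sqrt{\mathcal D}+\eta^2\mathcal D .$$

Similarly, put $\rho_1(a)=m_1(z_{-\delta}+a)-m_1(z_{-\delta})-a$, which is $2\lambda\delta$-Lipschitz. Then $X_0-m_1(X_-)=\xi_1-\rho_1(\psi)+w^\perp$. Here $w^\perp$ is orthogonal to the other two terms, and $\xi_1$ is orthogonal to $\rho_1(\mathbb E[\psi\mid z_{-\delta}])$. The same argument gives

$$\mathcal H_1\le O(\eta^{-2}\varepsilon^2)+\frac{\Delta\mathcal D}{2\delta}+2\lambda\|\xi_1\|\,\|\psi-\mathbb E[\psi\mid z_{-\delta}]\|+2\lambda^2\delta\|\psi\|^2 .$$

By (15) and $\|\xi_1\|\lesssim\sqrt{d\delta}$, this is $O(\eta^{-2}\varepsilon^2+\eta\mathcal D+\eta^{-1}\varepsilon\sqrt{\mathcal D})$. Thus $\mathcal H_1$ and $\mathcal H_2$ have negligible upper bounds.

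**Step 3: The long interval.** Let $B$ be the Brownian bridge on $[-T,-\delta]$. Let $y\sim\mathcal N(0,rI)$ be the Brownian increment there, with $r=T-\delta$. By Lemma A.4(e), given $B$ the state $z_{-\delta}=\Phi(y)$ has density

$$p_B(\Phi(y))=\mathcal N(y;0,rI)/\det D\Phi(y).$$

The variables $B\to z_{-\delta}\to X_-$ form a Markov chain. Data processing and Gibbs' inequality give

$$\mathcal H_0\le H(X_-\mid B)-H(z_{-\delta}\mid B)\le\mathbb E\log\frac{p_B(z_{-\delta})}{p_B(z_{-\delta}+\psi)} . \tag{18}$$

Suppose first that $\psi$ is $C^1$ and bounded, with bounded derivative. Fix $B$ and the noise increments after time $-\delta$, so that $z_0$ is a function of $y$. Define $a=a(y)$ and $Q$ by

$$\Phi(y+a)=\Phi(y)+\psi(z_0),\qquad Q=D\Phi(y+a)^{-1}D\Phi(y).$$

Lemma A.4(e) gives $|a|\le(1+O(\eta))|\psi|$, $\|Q-I\|_{\rm op}\le\frac12$ and $|Q-I|\lesssim\eta|\psi|$. The logarithm in (18) equals

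$$\frac{y\cdot a}{r}+\frac{|a|^2}{2r}-\log\det Q .$$

Differentiating the definition of $a$ gives

$$I+Da=Q(I+Z),\qquad Z=D\Phi(y)^{-1}\,D\psi\,J_{-\delta,0}\,D\Phi(y).$$

Gaussian integration by parts gives $\mathbb E[y\cdot a]/r=\mathbb E\operatorname{tr}Da$. So the right side of (18) equals

$$\mathbb E\Big[\operatorname{tr}Z+\operatorname{tr}\big((Q-I)Z\big)+\big(\operatorname{tr}(Q-I)-\log\det Q\big)+\frac{|a|^2}{2r}\Big].$$

We have $|\operatorname{tr}(Q-I)^k|\le2^{2-k}|Q-I|^2$ for $k\ge2$. The series for the logarithm therefore bounds the third term by $|Q-I|^2$. Also $\operatorname{tr}Z=\operatorname{tr}(D\psi\,J_{-\delta,0})$ and $|Z|\lesssim|D\psi|$. Hence the right side of (18) is at most

$$\mathbb E\operatorname{tr}(D\psi\,J_{-\delta,0})+\frac{1+O(\eta)}{2T}\|\psi\|^2+O\big(\eta\|\psi\|\|D\psi\|+\eta^2\|\psi\|^2\big).$$

This bound extends to general $\psi$ through the approximants $\psi_n$ of A.1. Indeed, $\Phi^{-1}$ is Lipschitz and $\log\det D\Phi$ is bounded and continuous, so the right side of (18) is continuous in $\psi\in L^2$.

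Since $|J_{-\delta,0}-I|\le2\sqrt d\,\lambda\delta=2\varepsilon/\eta$ and $T\le1$, estimates (13)–(15) give

$$\mathcal H_0\le\Delta^{-1}\mathbb E[\xi_2\cdot w^\perp]+\tfrac14(\mathcal Q+\mathcal S)+\text{negligible}.$$

**Step 4: Conclusion.** Insert Steps 2 and 3 into (17) and then into (16). The terms $\Delta^{-1}\mathbb E[\xi_2\cdot w^\perp]$ cancel, and $\frac12\mathcal Q-\frac14(\mathcal Q+\mathcal S)=\frac14\mathcal V$. We are left with

$$\mathcal E_0\ge\tfrac14\mathcal V-O(\eta\mathcal Q+\eta^{-3}\varepsilon^2).$$

By Lemma A.1, $\mathcal Q\le4\mathcal E_0+3\mathcal V$. Since $\mathcal V$ is finite, a small universal choice of $\eta$ proves the claim. ∎

### A.4 Proof of Theorem 3.4

Constants now depend only on $\kappa$. Put $\tau=\eta/\kappa$ and $\Delta_0=\eta^3/\kappa^2$.

**Step 1: Isolate an isotropic part of the history.** By (A2), we may realize the noise on $[-\tau,0]$ as $\kappa^{-1/2}dW_t+d\zeta_t$, where

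$$\zeta_t=\int_{-\tau}^t(\Sigma_s-\kappa^{-1}I)^{1/2}dW'_s$$

and $W'$ is an independent Brownian motion. Let $Y=(z_{-\tau},W')$.

Given $Y$, consider the process equal to $z_{\kappa t}-\zeta_{\kappa t}+\zeta_0$ for $-\tau/\kappa\le t\le0$, and to $z_t$ for $t\ge0$. It has a deterministic start and unit noise, and its drift satisfies (A1) with constant $\lambda=\kappa^2$. Proposition A.5 with $T=\tau/\kappa$ gives

$$\mathcal V^Y\le5\mathcal E_0^Y+Cd\Delta^2 . \tag{19}$$

**Step 2: Verify (9).** Let $\phi=\phi(z_0)$ be scalar and square integrable. By martingale representation for the total noise,

$$\phi-\mathbb E[\phi\mid z_{-\tau}]=\int_{-\tau}^0\Gamma_t\cdot(\kappa^{-1/2}dW_t+d\zeta_t)$$

for an adapted process $\Gamma$. The $dW$ integral has conditional mean zero given $Y$. Since $\Sigma_t-\kappa^{-1}I\preceq(1-\kappa^{-2})\Sigma_t$,

$$\big\|\mathbb E[\phi\mid Y]-\mathbb E[\phi\mid z_{-\tau}]\big\|^2\le\Big\|\int\Gamma\cdot d\zeta\Big\|^2\le(1-\kappa^{-2})\,\mathbb E\operatorname{Var}(\phi\mid z_{-\tau}).$$

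Thus $\mathbb E\operatorname{Var}(\phi\mid z_{-\tau})\le\kappa^2\,\mathbb E\operatorname{Var}(\phi\mid Y)$.

Next, (A3), Lemma A.4(c) and (8) give

$$\operatorname{Var}\mathbb E[\phi\mid z_{-\tau}]\le(4\kappa^2/\tau)\,\mathbb E\operatorname{Var}(\phi\mid z_{-\tau}),$$

first for smooth compactly supported $\phi$ and then by density. The two bounds prove (9) with $M=\kappa^2(1+4\kappa^2/\tau)$.

**Step 3: Glue and integrate.** By (19) and Lemmas A.1 and A.2, $\mathcal Q\le C(\mathcal E_0+d\Delta^2)$. Normalize $X$ under the unconditioned law.

Lemma A.4(b) gives $\|w^\perp\|^2/\Delta\le2\mathcal Q+Cd\Delta^2$. Lemma A.4(c) and (8) give $\|D\psi\|^2\le C\|w^\perp\|^2/\Delta$. By (A3),

$$\operatorname{err}\le\|w^\perp\|^2+\kappa\|D\psi\|^2\le C(\mathcal E+d\Delta^2).\qquad∎$$

### A.5 Proof of Theorem 3.6

We return to the original coordinates and put $\epsilon=\max_e\mathcal E_e+d\Delta^2$. Theorem 3.4 provides $R_e\in O(d)$ and vectors $b_e$ such that

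$$\mathbb E_e|\tilde z-A_ez_\Delta-b_e|^2\le C\epsilon,\qquad A_e=\tilde\Sigma_e^{1/2}R_e\Sigma_e^{-1/2}. \tag{20}$$

**Step 1: The affine maps agree.** The function $\bar\pi(z_0)=\mathbb E[\hat z\mid z_0]$ is the same in all regimes. By (6) and Jensen's inequality, its squared $L^2(\mu_e)$ distance from $\mathbb E_e[\tilde z\mid z_0]$ is at most $C\Delta\epsilon$. Together with (20) and Lemma A.4(b), this gives

$$\int|\bar\pi-A_e\Psi-b_e|^2d\mu_e\le C\epsilon .$$

Let $v_e=(A_1-A_e)\Psi+b_1-b_e$. Then $\int|v_e|^2d(\mu_1\wedge\mu_e)\le C\epsilon$, and so $\int|v_e|^2d\mu_e\le C\epsilon/\omega$.

We also have

$$C^{-1}I\preceq\operatorname{Cov}_e\Psi(z_0)\preceq CI,\qquad \operatorname{Cov}_ez_\Delta\succeq C^{-1}I. \tag{21}$$

The upper bound follows from (A3). For the lower bounds, condition on $z_{-\tau}$ and apply the left inequality of Lemma A.4(d), with $\tau=\tau(\kappa)$ so small that all products of Jacobians involved are within $\frac12$ of $I$. It follows that $|A_1-A_e|^2\le C\epsilon/\omega$.

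**Step 2: The rotation is nearly a signed permutation.** Let $S_e=(\Sigma_1^{-1}\Sigma_e)^{1/2}$ and $\tilde S_e=(\tilde\Sigma_1^{-1}\tilde\Sigma_e)^{1/2}$, and let $\tilde r_{e,i}$ be the diagonal entries of $\tilde S_e^2$. Step 1 gives $|R_1S_e-\tilde S_eR_e|^2\le C\epsilon/\omega$.

Both matrices in this difference have bounded operator norm. Multiplying each by its transpose gives $|R_1S_e^2R_1^\top-\tilde S_e^2|^2\le C\epsilon/\omega$. Multiplying on the right by $R_1$ and averaging over $e$, we get

$$\sum_{i,j}(R_1)_{ij}^2\,\frac1K\sum_e(r_{e,j}-\tilde r_{e,i})^2\le C\epsilon/\omega .$$

For each $i$, let $j(i)$ minimize the inner average. By the triangle inequality, that average is at least $\gamma^2/4$ for every other $j$. So the numbers $t_i=1-(R_1)_{i,j(i)}^2$ satisfy $\sum_it_i\le C\epsilon/(\omega\gamma^2)$.

The columns of $R_1$ have unit length, so $i\mapsto j(i)$ is injective on $\{i:t_i<\frac12\}$. Extend this restriction to a permutation and give each entry the sign of the corresponding entry of $R_1$. Call the result $P$. Row $i$ of $R_1-P$ has squared norm at most $2t_i$ if $t_i<\frac12$, and at most $2\le4t_i$ otherwise. Thus $L=\tilde\Sigma_1^{1/2}P\Sigma_1^{-1/2}$ satisfies

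$$|A_e-L|^2\le C\epsilon/(\omega\gamma^2)\quad\text{for every }e,$$

where we used Step 1 and $\gamma\le\kappa^2$.

**Step 3: A common shift.** Put $c=b_1+(A_1-L)\mathbb E_1\Psi$, and evaluate $\Psi$ and $v_e$ at $z_0$. Then

$$\tilde z-Lz_\Delta-c=(\tilde z-A_ez_\Delta-b_e)+(A_e-L)(z_\Delta-\Psi)-v_e+(A_1-L)(\Psi-\mathbb E_1\Psi).$$

The first and third terms were bounded above. By Lemma A.4(b) and (d), the second has mean square at most $C\Delta|A_e-L|^2+Cd\Delta^3$. By the definition of $\omega$ and (21), the fourth has mean square at most $C|A_1-L|^2/\omega$ under $\mu_e$. This proves the bound on $\operatorname{err}_{\rm mon}$.

Finally, take a minimizing pair $(L,c)$. If $L_{ij}\ne0$, then

$$1-|\operatorname{corr}(\tilde z_i,z_{\Delta,j})|\le1-\operatorname{corr}^2(\tilde z_i,z_{\Delta,j})\le\frac{\|\tilde z_i-L_{ij}z_{\Delta,j}-c_i\|^2}{\operatorname{Var}(L_{ij}z_{\Delta,j})}.$$

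The denominator is bounded below by (21). Summing over $i$ proves the MCC bound. ∎

### A.6 Proof of Theorem 3.7

**Step 1: The mixing maps.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,2]$ and zero on $[3,\infty)$. For $R\in SO(d)$, choose measurably a skew matrix $\Omega$ with $\exp\Omega=R$ and $\|\Omega\|_{\rm op}\le\pi$. Define

$$g_R(z)=\exp\big(\chi(|z|/\sqrt d)\,\Omega\big)z .$$

This map rotates each centred sphere, so it preserves $\mathcal N(0,I)$. Its inverse is obtained by replacing $\Omega$ with $-\Omega$. Both maps are smooth, with derivatives of operator norm at most $1+3\pi\sup|\chi'|$.

**Step 2: The data do not reveal $R$.** The stationary laws are $\mathcal N(0,\Sigma_e)$. The Chernoff bound for chi-squared variables gives

$$\mathbb P_1(|z|>2\sqrt d)\le e^{-4d/5},\qquad\mathbb P_2(|z|<3\sqrt d)\le\mathbb P(\chi_d^2<9d/49)\le e^{-2d/5}.$$

Draw stationary paths $y^{(1)},y^{(2)}$ for all trajectories of the two regimes, independently of $R$. In the model indexed by $R$, use the latent paths $R^\top y^{(1)}$ and $y^{(2)}$. These have the correct laws, because regime 1 is rotation invariant.

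Outside an event of probability at most $ne^{-2d/5}$, which does not depend on $R$, every observation equals the corresponding value of $y$. There the output of the estimator does not depend on $R$.

**Step 3: A fixed encoder is uncorrelated with random axes.** Fix an encoder and standardize its nonconstant coordinates $h_i$ under $x\sim\mathcal N(0,I)$. Constant coordinates count as uncorrelated. Put $a_i=\mathbb E[h_i(x)x]$, so that $|a_i|\le1$.

The state $z=g_R^{-1}(x)$ is standard Gaussian and equals $R^\top x$ when $|x|\le2\sqrt d$. By Hölder's inequality, $\|z_j-(R^\top x)_j\|\le2\cdot3^{1/4}e^{-d/5}$. Hence

$$\operatorname{MCC}\le\frac1d\sum_i\max_j|(R^\top a_i)_j|+3e^{-d/5}.$$

Let $R$ be Haar distributed. The coordinates of a uniform unit vector are sub-Gaussian with variance proxy $1/d$. So each maximum has mean at most $\sqrt{2\log(2d)/d}$. With Step 2, the claimed bound holds on average over $R$, and therefore for some $R$. ∎

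### A.7 Proof of Theorem 4.1

Let $p_e$ and $q_{e,\theta}$ be the true and fitted densities of $z_\Delta$ given $z_0$, and put $\ell_{e,\theta}=\log(p_e/q_{e,\theta})$. Then $\mathbb E\ell_{e,\theta}=\mathcal E_e(\theta)$ and $\mathbb E\exp(-\ell_{e,\theta})\le1$. The estimator minimizes $\hat\Lambda(\theta)$, the sum over $e$ of the sample means of $\ell_{e,\theta}$.

**Step 1: An envelope.** Lemma A.4(e) gives $p_e\le C^d\Delta^{-d/2}$. Grönwall's inequality gives

$$|z_\Delta-z_0|\le C\sup_{t\le\Delta}|W_t-W_0|+C\Delta(\sqrt d+|z_0|).$$

The assumptions on $\Theta$ then imply $\ell_{e,\theta}\le Cd\,Y^2$, where

$$Y=1+d^{-1/2}\Big(|z_0|+\Delta^{-1/2}\sup_{t\le\Delta}|W_t-W_0|\Big).$$

A Poincaré inequality implies exponential concentration of Lipschitz functions [25], and the Brownian supremum has Gaussian tails. Hence $\mathbb P(Y>y)\le C\exp(-y/C)$. With $B=C'd\log^2(2n)$ and $C'=C'(\kappa)$ large, we obtain $\mathbb E[\ell_{e,\theta}\mathbf 1_{\ell_{e,\theta}>B}]\le d/n$.

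**Step 2: An exponential moment.** Put $t=1/(B+2)$ and $k(s)=\exp(-s)-1+s$. There are three ranges.

- For $s\le0$, the power series gives $k(ts)\le t^2k(s)\le\frac t2k(s)$.
- For $0\le s\le B$, the bounds $s^2/(2+s)\le k(s)\le s^2/2$ give $k(ts)\le\frac t2k(s)$.
- For $s>B$, we have $k(ts)\le ts$.

Since $\mathbb Ek(\ell_{e,\theta})\le\mathcal E_e(\theta)$, it follows that

$$\mathbb E\exp(-t\ell_{e,\theta})\le1-\tfrac t2\mathcal E_e(\theta)+td/n .$$

Thus $\Lambda(\theta)=-t^{-1}\sum_e\log\mathbb E\exp(-t\ell_{e,\theta})$ is at least $\frac12\sum_e\mathcal E_e(\theta)-Kd/n$.

**Step 3: Conclusion.** Independence gives $\mathbb E\exp\big(tn(\Lambda(\theta)-\hat\Lambda(\theta))\big)=1$ for each $\theta$. By Jensen's inequality, $\mathbb E\max_\theta(\Lambda-\hat\Lambda)\le\log|\Theta|/(tn)$. Also $\mathbb E\hat\Lambda(\hat\theta)\le\min_\theta\sum_e\mathcal E_e(\theta)$. Therefore

$$\mathbb E\sum_e\mathcal E_e(\hat\theta)\le2\min_\theta\sum_e\mathcal E_e(\theta)+\frac{2(B+2)\log|\Theta|+2Kd}{n}.$$

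Theorem 3.6 now gives the stated bound. For the true model, Girsanov's theorem gives

$$\mathcal E_e\le\tfrac\kappa2\int_0^\Delta\|f(z_t)-f(z_0)\|^2dt\le Cd\Delta^2,$$

which proves the last assertion. ∎
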